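# Recursive Stochastic Algorithms with Unbounded Updates Beyond the Stability Region

Claude

*Autonomous unpublished manuscript*

**Abstract**—The differential equation method assumes that the estimates keep returning to the region where the observation dynamics are stable. We remove this assumption for algorithms whose update grows like a power $p\ge2$ of the observation, as least squares and prediction error updates do. The estimates are kept in an arbitrary compact convex set, and the driving noise is i.i.d. with all moments finite. Suppose that the gain decays at least polynomially, never increases abruptly, and makes the effective steps small but not summable. The classical normalized gain with a small coefficient has these properties. The estimates then follow a differential inclusion defined for all parameter values, for linear and for asymptotically homogeneous nonlinear dynamics. For linear dynamics it is a time change of the usual equation inside the stability region. If the data are Lipschitz and the noise excites a dominant unstable mode, an explicit gain that needs no knowledge of the system leaves only the dominant modes outside that region. As an application, a recursive maximum likelihood scheme with this gain and a slightly contracted prefilter is shown to converge for invertible moving averages of every order, with neither stability monitoring nor a positive real condition. How slight the contraction must be depends on the process.

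## I. INTRODUCTION

In many algorithms of estimation and adaptive control, the observations depend on earlier estimates. Ljung [1] showed how convergence can then be decided from an ordinary differential equation. The equation is defined only in the region $D_s$ of parameter values that make the observation dynamics stable. His convergence theorem therefore assumes that, infinitely often, the estimate lies in a compact part of $D_s$ while the observation is bounded. If $D_s$ is known, this *boundedness condition* can be enforced by monitoring the estimates. If $D_s$ is unknown, as in adaptive control, the condition must be proved by other means [1, Example 5].

Later forms of the method retain a hypothesis of the same kind. They use a solvable Poisson equation [3], reinitialization in a known stable set [4], a tight or compact noise process [5], [6], or geometric ergodicity [7]. Averaging theory in adaptive control also works inside the stability region [8]. Global results have come from arguments tied to particular algorithms [9], [10], or from particular phase portraits [11].

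The purpose of this paper is to continue the differential equation across the boundary of $D_s$. The update is not saturated, since saturation changes the equation inside $D_s$ and in general destroys its gradient structure. The observations are allowed to grow exponentially forever.

We borrow the compactness argument of [2], the occupation measures of [5], and cone estimates of the kind used for stable manifolds. That noise drives a recursion off an unstable set is also a familiar idea [1], [12]. The new ingredients are a one-sided invariance that the gain imposes on weighted occupation measures, a proof that the dominant mode takes over despite feedback through the estimates, and a Lyapunov function for maximum likelihood updates at unstable parameters.

Section II describes the algorithm and Section III the ideas. The assumptions are listed in Section IV, and the general theorems are stated in Sections V and VI. Section VII explains their use, and Section VIII contains examples. Proofs are given in the Appendices.

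## II. THE ALGORITHM

We consider

$$x(t)=\Pi\big[x(t-1)+g(t)\,Q(x(t-1),\varphi(t))\big],\tag{1}$$

$$\varphi(t)=G(x(t-1),\varphi(t-1),e(t)).\tag{2}$$

Here $x(t)\in\mathbb R^n$ is the estimate, $\varphi(t)\in\mathbb R^m$ the observation, and $e(t)$ the noise. The map $\Pi$ is the Euclidean projection onto a compact convex set $K$, which need have no relation to the stability region. The main case of (2) is the linear one,

$$\varphi(t)=A(x(t-1))\varphi(t-1)+B(x(t-1))e(t).\tag{3}$$

For (3), $\rho(x)$ denotes the spectral radius of $A(x)$, and $D_s=\{x\in K:\rho(x)<1\}$.

The function $Q$ grows like $|\varphi|^p$, with $p=2$ in most applications. We define the weight, the effective step and the fictitious time by

$$w(\varphi)=(1+|\varphi|^2)^{p/2},\qquad h(t)=g(t)w(\varphi(t)),\qquad \tau_t=\sum_{s=1}^th(s).\tag{4}$$

The gain $g(t)>0$ may depend on the data. A classical choice is the *normalized gain*

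$$g(t)=\frac{a\,t^{-\alpha}}{r(t)},\qquad r(t)=r(t-1)+t^{-\alpha}\big[w(\varphi(t))-r(t-1)\big],\tag{5}$$

with $a>0$ and $0<\alpha\le1$. For $\alpha=1$ it equals $a/\sum_{s\le t}w(\varphi(s))$, which is the type of gain used in [10].

## III. HEURISTIC ANALYSIS

Nothing in this section is used in the proofs.

Freeze $x$ in (3), and let the gain be decreasing. Summation by parts expresses $\sum g(t)Q(x,\varphi(t))$ as a positive combination of the partial sums $\sum_{s\le T}Q(x,\varphi(s))$. If $A(x)$ is stable, these sums point along the usual mean update. If $A(x)$ is unstable, they are dominated by their last terms, which belong to a growing free motion.

A decaying motion contributes little, however large it is, because the gain was already reduced when that motion was at its peak. The algorithm should therefore respond only to stationary and to nondecaying motions.

It need not respond to the fastest motion. A mode that has grown for a long time can conceal a faster one for about $\log|\varphi|$ steps. The gain of Section VI makes this delay negligible in the time scale $\tau$.

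## IV. ASSUMPTIONS ON THE ALGORITHM

The following conditions are assumed throughout.

**A.1:** The $e(t)$ are i.i.d. and have finite moments of all orders. The variables $x(t)$, $\varphi(t)$, $g(t)$, $e(t)$ are adapted to a filtration $\mathcal F_t$, and $e(t+1)$ is independent of $\mathcal F_t$.

**A.2:** $G$ is continuous, and $|G(x,\varphi,e)-G(x,\varphi,0)|\le C|e|$. As $s\to\infty$, $G(x,su,0)/s\to G_\infty(x,u)$ uniformly in $x\in K$ and $|u|=1$.

**A.3:** $Q$ is continuous. For some $p\ge2$, $Q(x,su)/s^p\to Q_\infty(x,u)$ uniformly in $x\in K$ and $|u|=1$.

Condition A.2 holds for (3) when $A$ and $B$ are continuous. No stability is required.

A gain is called *admissible* if, with probability one (w.p.1),

$$\limsup_{t\to\infty}\frac{g(t)}{g(t-1)}\le1,\qquad \sum_th(t)=\infty,\qquad g(t)\le t^{-\alpha'}\ \text{ for all large }t,$$

where $\alpha'>0$ is a constant. The gain (5) is admissible, and $h(t)\le a$. Indeed, $r(t)\ge1$ and $r(t)(1-h(t)/a)=(1-t^{-\alpha})r(t-1)$, so $\sum h<\infty$ would give $r(t)\to0$.

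For (3), let $E^u(x)$ be the spectral subspace of the eigenvalues with $|\lambda|\ge1$. Eigenvalues with $|\lambda|=\rho(x)$ are called *dominant*, and $P^+(x)$ is the spectral projection for them. Two further conditions will be used where stated.

**B.1:** The dynamics are (3), and $e(t)$ has a positive definite covariance. Whenever $\rho(x)\ge1$, we have $P^+(x)B(x)\ne0$.

**B.2:** $A$ and $B$ are Lipschitz. For $R\ge1$ and $|\varphi|,|\varphi'|\le R$,
$$|Q(x,\varphi)-Q(x',\varphi')|\le C\big(R^p|x-x'|+R^{p-1}|\varphi-\varphi'|\big).$$

The last part of B.1 says that some dominant eigenvalue is a pole of the transfer function from $e$ to $\varphi$. It holds if $(A(x),B(x))$ is stabilizable.

## V. MAIN THEOREMS

Let $\mathbb B$ be $\mathbb R^m$ together with the sphere $S$ of directions at infinity. The map $\varphi\mapsto\varphi/(1+|\varphi|^2)^{1/2}$ identifies $\mathbb B$ with the closed unit ball. For $\chi$ continuous on $\mathbb B$, put

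$$q(x,\varphi)=\frac{Q(x,\varphi)}{w(\varphi)},\qquad (T_x\chi)(\varphi)=\frac{E\,(w\chi)(G(x,\varphi,e))}{w(\varphi)}.$$

By A.1–A.3 and dominated convergence, both extend continuously to $K\times\mathbb B$. For $u\in S$,

$$q(x,u)=Q_\infty(x,u),\qquad (T_x\chi)(u)=|G_\infty(x,u)|^p\,\chi\!\left(\frac{G_\infty(x,u)}{|G_\infty(x,u)|}\right).$$

The last expression is read as zero if $G_\infty(x,u)=0$.

Let $\mathcal M(x)$ be the set of probability measures $\nu$ on $\mathbb B$ such that

$$\nu(\chi)\le\nu(T_x\chi)\quad\text{for all continuous }\chi\ge0,\tag{6}$$

with equality when $\chi$ vanishes near $S$. Define

$$F(x)=\{\nu(q(x,\cdot)):\nu\in\mathcal M(x)\}.$$

This map is bounded, has convex values, and has a closed graph. With $N(x)$ the normal cone of $K$, the associated inclusion is

$$\frac{d}{d\tau}x^D\in F(x^D)-N(x^D).\tag{7}$$

A solution is an absolutely continuous function $[0,\infty)\to K$ that satisfies (7) almost everywhere.

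**Theorem 1:** For any $T,\varepsilon>0$ there is a $c_0>0$ such that the following holds for every admissible gain, w.p.1 on the event $\{\limsup h(t)\le c_0\}$. For each sufficiently large $t$ there is a solution $x^D$ of (7) with

$$|x(s)-x^D(\tau_s-\tau_t)|\le\varepsilon\qquad\text{whenever }0\le\tau_s-\tau_t\le T.$$

In particular, if $h(t)\to0$, this holds for all $T$ and $\varepsilon$.

The next theorem computes $F$ for linear dynamics. For $x\notin D_s$, let $\mathcal M_0(x)$ be the set of $\nu\in\mathcal M(x)$ that satisfy

$$\nu(T_x\chi)=\rho(x)^p\,\nu(\chi)\quad\text{for all continuous }\chi.\tag{8}$$

On $D_s$, put $\mathcal M_0=\mathcal M$. Let $F_0$ be obtained from $\mathcal M_0$ in the same way as $F$ from $\mathcal M$.

**Theorem 2:** Let the dynamics be (3).

a) If $x\in D_s$, then $F(x)$ is the single point $f(x)/Ew(\bar\varphi)$. Here $\bar\varphi$ is the stationary observation for the frozen parameter $x$, and $f(x)=EQ(x,\bar\varphi)$ is the vector field of [1].

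b) Assume B.1. If $x\notin D_s$, every $\nu\in\mathcal M(x)$ is carried by $S\cap E^u(x)$. If $\rho(x)=1$, then $\mathcal M_0(x)=\mathcal M(x)$. The map $F_0$ has a closed graph.

c) Assume B.1, $p=2$, and $Q_\infty(x,u)_i=u^TQ_i(x)u$ with $Q_i$ symmetric. Let $x\notin D_s$. Every point of $F(x)$ is of the form $(\operatorname{tr}Q_i(x)\Gamma)_i$, where

$$\Gamma\ge0,\quad \operatorname{tr}\Gamma=1,\quad \operatorname{range}\Gamma\subset E^u(x),\quad \Gamma\le A(x)\Gamma A(x)^T.\tag{9}$$

Moreover,

$$F_0(x)=\operatorname{conv}\big\{(v^*Q_i(x)v)_i:\ v\text{ a complex unit eigenvector with }|\lambda|=\rho(x)\big\}.\tag{10}$$

Thus $F_0(x)$ is a single point if the dominant eigenvalues consist of one simple real eigenvalue or one simple conjugate pair.

We call a compact set $D_c$ *globally stable* if it is Lyapunov stable for (7) and every solution tends to it.

**Theorem 3:** Let the gain be admissible.

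a) If $D_c$ is globally stable, then $x(t)\to D_c$ w.p.1 on $\{h(t)\to0\}$.

b) Suppose in addition that the dynamics are (3) and that $D_c\subset D_s$. Then there is a $c_0>0$, independent of the gain, such that w.p.1 on $\{\limsup h(t)\le c_0\}$,

$$x(t)\to D_c,\qquad \limsup_{t\to\infty}\frac1t\sum_{s\le t}|\varphi(s)|^2<\infty.$$

For the gain (5), this holds w.p.1 from every initial condition whenever $a\le c_0$.

c) W.p.1 on $\{h(t)\to0\}$, any limit $x^*=\lim x(t)$ satisfies $0\in F(x^*)-N(x^*)$.

The boundedness condition of [1] can also be obtained as a conclusion.

**Corollary:** Let the dynamics be (3). Suppose that $V$ is continuously differentiable and that

$$V'(x)z\ge0\ \ (x\in K,\ z\in N(x)),\qquad V'(x)y<0\ \ (x\in K\setminus D_s,\ y\in F(x)).$$

Then there are constants $c_0,C>0$ and a compact set $\bar D\subset D_s$ with the following property. For every admissible gain, w.p.1 on $\{\limsup h(t)\le c_0\}$, we have $x(t)\in\bar D$ and $|\varphi(t)|<C$ for infinitely many $t$.

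## VI. THE CHOICE OF GAIN

The set $F(x)$ contains contributions from all unstable modes. We now give a gain for which only $F_0$ matters. Let $\gamma(t)=\gamma_0t^{-\alpha}$, with $\gamma_0>0$ and $0<\alpha\le1$, be the gain that one would like to use.

Let $\varphi^o$ consist of the measured components of $\varphi$. The other components, if any, are assumed to be outputs of a fixed exponentially stable linear filter driven by $e$. Define

$$M(t)=\max\{16,\ t^{\alpha/(2p)},\ |\varphi^o(1)|,\dots,|\varphi^o(t)|\},$$

$$g^*(t)=\min\Big\{\gamma(t),\ \frac1{M(t)^p\log M(t)\,\log\log M(t)}\Big\},\tag{11}$$

$$g(t)=g(t-1)^{1-\beta(t)}\,g^*(t)^{\beta(t)},\qquad g(1)=g^*(1),\tag{12}$$

where $\beta(t)=(1+\log^+\log^+\log^+t)^{-1/2}$.

The logarithms in (11) give the dominant mode time to take over. The smoothing (12) prevents the gain from oscillating in phase with a complex mode. Neither uses $A$, $B$ or $D_s$.

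**Theorem 4:** Assume B.1 and B.2, and use the gain (12). This gain is admissible, $h(t)\to0$ w.p.1, and Theorems 1 and 3 hold for it with $F_0$ in place of $F$. Moreover, w.p.1:

a) if $x(t)$ tends to a compact subset of $D_s$, then $g(t)/\gamma(t)\to1$;

b) if $x(t)\to x^*$ with $\rho(x^*)>1$, then $t^{-1}\log|\varphi(t)|\to\log\rho(x^*)$.

## VII. HOW TO USE THE THEOREMS

For linear dynamics, a global analysis has three parts.

1. Inside $D_s$, compute $f$ as in [1]. The positive factor in Theorem 2a) does not change the trajectories.
2. Outside $D_s$, remove the noise and evaluate the update on free motions. For a quadratic update, use (9) with the gain (5), and (10) with the gain (12).
3. Analyze the resulting deterministic system.

It is often convenient to use one Lyapunov function to reach $D_s$ and another inside it. The proof of Theorem 5 below does this.

## VIII. EXAMPLES

In this section $p=2$, and $e(t)$ has zero mean and a positive definite covariance.

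### Example 1—A Regulator with Unmodelled Dynamics

Let the plant be

$$y(t)=a_0y(t-1)+u(t-1)+b_0u(t-2)+e(t).$$

The regulator ignores $b_0$. It uses $u(t)=-x(t)y(t)$ and the update $Q=y(t)y(t-1)$. Let $K$ be an interval containing $a_0$, and take $\varphi(t)=(y(t),y(t-1),u(t-1))$. The nonzero closed-loop poles solve

$$\lambda^2-(a_0-x)\lambda+b_0x=0,\tag{13}$$

and B.1 and B.2 hold.

In $D_s$ we have $f(x)=(a_0-x)E\bar y^2/(1+b_0x)$, with $|b_0x|<1$. Outside $D_s$, (10) gives a positive multiple of $\operatorname{Re}\lambda$ for a dominant root $\lambda$. For $x\ne a_0$, both have the sign of $a_0-x$.

With the gain (12), therefore, $x(t)\to a_0$ w.p.1 for every plant and every initial condition. The signals have bounded mean square if $|a_0b_0|<1$. If $|a_0b_0|>1$, they grow by the asymptotic factor $|a_0b_0|^{1/2}$ per step.

Now let $a_0>0$, $-1<b_0\le0$, $a_0|b_0|<1$ and $K\subset[0,\infty)$. The roots of (13) are real, with a nonpositive product. Evaluation at $\lambda=\pm1$ shows that at most one has modulus $\ge1$. Hence $F=F_0$, and the gain (5) also gives convergence when $a$ is small.

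### Example 2—Self-Tuning with an Arbitrary Design

Consider $y(t)=\theta_0^T\psi(t)+v(t)$, where $\psi(t)$ contains past inputs and outputs and $v$ is any stable rational filter of white noise. Assume that the two plant polynomials have no common unstable zero. Let

$$u(t)=k(\theta(t))^T\big(y(t),\psi(t)\big)+u_0(t),$$

where $u_0$ is a white test signal. Assume that $\theta_0\in K$, that $k$ is continuous, and that $k(\theta)$ stabilizes the model $y=\theta^T\psi$ for every $\theta\in K$. Take

$$Q=\psi(y-\theta^T\psi),\qquad g(t)=a\Big/\sum_{s\le t}(1+|\psi(s)|^2).$$

Let $\varphi$ consist of $y$, $\psi$ and the noise states. The gain is admissible, and $\limsup h\le Ca$. The test signal excites every unstable pole, so B.1 holds.

On $E^u(\theta)$ the noise states vanish and $y=\theta_0^T\psi$. Hence the derivative of $V=\frac12|\theta-\theta_0|^2$ along $F$, for $\theta\notin D_s$, is

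$$-\nu\big(((\theta-\theta_0)^T\psi)^2\big).$$

Suppose that this is zero. By (9), the range of $\Gamma$ is a nonzero invariant subspace of $E^u(\theta)$, and on it $y=\theta^T\psi$. It then carries a nondecaying free motion of the designed loop, which is impossible.

The Corollary shows that the boundedness condition holds w.p.1 for all small $a$, whatever the colour of the noise. Related stability results were obtained by direct arguments in [9], [10].

### Example 3—Recursive Maximum Likelihood Without Monitoring

Let $y(t)=C_0(z)e(t)$, where $z$ is the backward shift and

$$C_0(z)=1+x_1^0z+\dots+x_n^0z^n$$

has no zeros in $|z|\le1$. The standard convergence results offer two alternatives. Pseudolinear regression needs no stability monitoring, but it is proved to converge under a positive real condition [14]. Recursive maximum likelihood needs no such condition, but its analysis requires monitoring [13].

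Consider the algorithm

$$\hat e(t)=y(t)-\sum_{i=1}^nx_i(t-1)\hat e(t-i),$$

$$\tilde e(t)=\hat e(t)-\sum_{i=1}^n\mu^ix_i(t-1)\tilde e(t-i),$$

$$Q(x(t-1),\varphi(t))_i=\mu^i\,\tilde e(t-i)\,\hat e(t).\tag{14}$$

For $\mu=1$ this is the maximum likelihood gradient. The contracted prefilter, with $\mu<1$, is due to Friedlander [15]; the factors $\mu^i$ in $Q$ are a fixed scaling.

Let $K$ be any ball about the origin of radius greater than $2^n$. It contains all invertible models in its interior, as well as many noninvertible ones. Let $\varphi^o$ contain the lagged values of $\hat e$ and $\tilde e$.

**Theorem 5:** For every $n$ and every such $C_0$ there is a $\mu_0<1$ with the following property. If $\mu_0<\mu<1$, then (1), with the update (14) and the gain (12), satisfies w.p.1, from every initial condition,

$$x(t)\to x^0,\qquad g(t)/\gamma(t)\to1.$$

The algorithm never tests stability and never resets its filters.

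## IX. CONCLUSIONS

For the algorithms treated here, convergence and stability of the signals can be established together from one deterministic system. For linear dynamics, the extra work is a calculation with the unstable modes of the frozen system.

Some limitations remain. The gain (5) requires a small coefficient. The gain (12) is designed for an asymptotic theorem, and we make no claim about its transients. Matrix gains are covered only when the normalized matrix is made part of $x$ and kept uniformly positive definite. Theorem 5 does not include $\mu=1$, and $\mu_0$ depends on the process.

## APPENDICES

The letter $C$ denotes a constant that may change from line to line. By A.1 and the Borel–Cantelli lemma, w.p.1 we have $|e(t)|=o(t^\epsilon)$ for every $\epsilon>0$.

## APPENDIX I
## PROOF OF THEOREM 1

*Step 1—A martingale estimate.* Let $\chi$ be continuously differentiable on $\mathbb B$. Then $|\nabla(w\chi)(\varphi)|\le C(1+|\varphi|)^{p-1}$. The variable

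$$\xi(s+1)=(w\chi)(\varphi(s+1))-w(\varphi(s))(T_{x(s)}\chi)(\varphi(s))$$

is a martingale difference. By A.2,

$$|\xi(s+1)|\le Cw(\varphi(s))^{1-1/p}(1+|e(s+1)|)^p.$$

Put $k(s)=g(s)w(\varphi(s))^{1-1/p}$. When $h(s)\le1$ and $g(s)\le s^{-\alpha'}$, we have $k(s)\le h(s)$ and $k(s)\le g(s)^{1/p}$. Hence $k(s)^2\le h(s)s^{-\alpha'/p}$.

For martingale differences $m_s$ and $j\ge1$, Burkholder's inequality [17, Theorem 2.11] gives

$$E\sup\Big|\sum m_s\Big|^{2j}\le C_j\Big\{E\Big(\sum E(m_s^2\mid\mathcal F_{s-1})\Big)^j+\sum E|m_s|^{2j}\Big\}.$$

Apply it to the terms $g(s)\xi(s+1)$, $s\ge t$. Retain a term only if $h(s)\le1$, $g(s)\le s^{-\alpha'}$ and $\tau_s-\tau_t\le T$. The right-hand side is $O(t^{-j\alpha'/p})$, which is summable for large $j$. Thus, w.p.1 on $\{\limsup h<1\}$,

$$\sup_{t':\,0\le\tau_{t'}-\tau_t\le T}\Big|\sum_{s=t}^{t'}g(s)\xi(s+1)\Big|\to0\qquad(t\to\infty).\tag{I.1}$$

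We require this for all integers $T$ and for a countable family of nonnegative $\chi$. The family is chosen dense among the nonnegative continuous functions, and also dense among those that vanish near $S$.

*Step 2—Limit paths.* For each $k\ge2$, take an admissible gain and a realization that satisfies (I.1), the admissibility conditions, and $\limsup h\le1/k$. Take any $t_k$ so large that, for $t\ge t_k$,

$$h(t)\le2/k,\qquad g(t)\le(1+1/k)g(t-1),$$

and the suprema in (I.1) are at most $1/k$ for $T=k$ and the first $k$ test functions.

Measure fictitious time from $\tau_{t_k}$. Interpolate $x$ linearly, and associate $\varphi(t)$ with the interval $[\tau_{t-1},\tau_t)$.

Since $|x(t)-x(t-1)|\le Ch(t)$, a subsequence of the paths converges locally uniformly to a Lipschitz function $x^D$. Since $\mathbb B$ is compact, the occupation measures of $(\tau,\varphi)$ converge along a further subsequence to a measure $d\tau\,\nu_\tau(d\varphi)$, where each $\nu_\tau$ is a probability.

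*Step 3—One-sided invariance.* Sum over the steps belonging to a bounded $\tau$-interval $I$. By (I.1),

$$\sum g(t-1)(w\chi)(\varphi(t))\longrightarrow\int_I\nu_\tau(T_{x^D(\tau)}\chi)\,d\tau,\tag{I.2}$$

whereas

$$\sum g(t)(w\chi)(\varphi(t))\longrightarrow\int_I\nu_\tau(\chi)\,d\tau.\tag{I.3}$$

Since $g(t)\le(1+1/k)g(t-1)$, the limit in (I.3) does not exceed that in (I.2).

If $\chi$ vanishes near $S$, then $w\chi$ is bounded. Also, because $g\le h$,

$$\sum|g(t)-g(t-1)|\le\frac2k+\frac2k\sum g(t-1)\to0.$$

The two limits are then equal. As $I$ is arbitrary, $\nu_\tau\in\mathcal M(x^D(\tau))$ for almost all $\tau$.

*Step 4—The projection.* Write

$$x(t)-x(t-1)=h(t)q(x(t-1),\varphi(t))-z(t),$$

where $z(t)\in N(x(t))$ and $|z(t)|\le Ch(t)$. In the limit,

$$\dot x^D=\nu_\tau(q(x^D,\cdot))-\zeta(\tau)$$

with $\zeta$ bounded. For $y\in K$, the inequalities $z(t)^T(y-x(t))\le0$ give $\int_I\zeta^T(y-x^D)\,d\tau\le0$. Hence $\zeta\in N(x^D)$ almost everywhere, and $x^D$ solves (7).

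If Theorem 1 failed for $c_0=1/k$ for every $k$, we could choose the $t_k$ among the times at which it fails. The limit just constructed would give a contradiction. $\square$

## APPENDIX II
## PROOF OF THEOREM 2

Fix $x$, drop it from the notation, and let $\nu\in\mathcal M$. Let $\nu_S$ be the restriction of $\nu$ to $S$, and put $\pi=\nu|_{\mathbb R^m}/w$.

If $\chi$ vanishes near $S$, then $T\chi=0$ on $S$. Equality in (6) therefore says that $\pi$ is a finite invariant measure of the frozen chain. It has a finite $p$th moment. Subtracting its contribution from (6) gives

$$\nu_S(\chi)\le\nu_S(T\chi),\qquad\chi\ge0.\tag{II.1}$$

Let $P^s$ be the spectral projection for $|\lambda|<1$. Iterating (II.1) with $\chi(u)=|P^su|^p$ gives

$$\int|P^su|^p\,d\nu_S\le\int|A^kP^su|^p\,d\nu_S\to0.$$

Thus $\nu_S$ is carried by $E^u$.

*Part a).* If $\rho<1$, then $\nu_S=0$ and $\pi$ is a multiple of the unique stationary law. Conversely, the stationary law weighted by $w$ and normalized belongs to $\mathcal M$.

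*Part b).* Let $\rho\ge1$, and suppose that $\pi\ne0$. The covariance $\Sigma_\pi$ of the normalized measure satisfies

$$\Sigma_\pi=A\Sigma_\pi A^T+B(\operatorname{Cov}e)B^T.$$

This forces $A^kB\to0$, and hence $P^+B=0$, contrary to B.1. Thus $\nu=\nu_S$.

On $S\cap E^u$ the operator $T$ is invertible. Let $\omega=\nu T-\nu\ge0$. Telescoping gives $\sum_{k\ge1}\omega T^{-k}\le\nu$, so

$$\int\sum_{k\ge1}|A^{-k}u|^p\,d\omega\le1.$$

If $\rho=1$, the sum diverges for every nonzero $u\in E^u$. Hence $\omega=0$, which is (8).

Relations (6) and (8) pass to weak limits. Since $\mathcal M_0=\mathcal M$ where $\rho\le1$, the graph of $F_0$ is closed.

*Part c).* Put $\Gamma=\int uu^Td\nu$. Applying (6) to $\chi(u)=(b^Tu)^2$ for all vectors $b$ gives (9).

Under (8) we obtain $A\Gamma A^T=\rho^2\Gamma$. Write $\Gamma=RR^T$ with $R$ of full column rank. Then $AR=\rho RU$ with $U$ orthogonal. An orthonormal complex eigenbasis $b_j$ of $U$ gives dominant eigenvectors $v_j=Rb_j$, and $\Gamma=\sum v_jv_j^*$. This proves one inclusion in (10).

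For the other, let $v$ be a dominant eigenvector and put $u_\vartheta=\operatorname{Re}(e^{i\vartheta}v)$. The measure $\int_0^{2\pi}|u_\vartheta|^2\delta_{u_\vartheta/|u_\vartheta|}\,d\vartheta$, normalized, satisfies (8) and has $\Gamma=\operatorname{Re}(vv^*)/|v|^2$. $\square$

## APPENDIX III
## PROOFS OF THEOREM 3 AND THE COROLLARY

We first show that for each $\varepsilon>0$ there is a $c_0$ such that, w.p.1,

$$\limsup h\le c_0\quad\Longrightarrow\quad\limsup\operatorname{dist}(x(t),D_c)\le\varepsilon.\tag{III.1}$$

Choose $\delta<\varepsilon$ so that solutions starting within $\delta$ of $D_c$ remain within $\varepsilon/2$. Suppose that (III.1) fails for each $c_0=1/k$. The $k$th path either remains eventually at distance at least $\delta$, or crosses from $\delta$ to $\varepsilon$ infinitely often.

In the first case, choose any late $t_k$. In the second, choose the last time below $\delta$ before a late crossing. A limit solution from Appendix I then either remains forever at distance at least $\delta$, or starts at distance $\delta$ and reaches $\varepsilon$. Both are impossible. This proves (III.1) and part a).

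For b), take $\varepsilon$ so small that the closed $2\varepsilon$-neighborhood of $D_c$ in $K$ lies in $D_s$. There is a $j$ such that $|A(x)^j|\le1/4$ on this set. Decrease $c_0$ so that products of $j$ consecutive matrices $A(x(t))$ eventually have norm at most $1/2$.

Then $|\varphi(t)|$ is bounded by a decaying initial term plus an exponentially weighted sum of past noise magnitudes. This gives the mean square bound. It also gives $|\varphi(t)|=O(t^\epsilon)$ for every $\epsilon>0$. Hence $h(t)\to0$, and a) applies.

For c), every limit path is the constant $x^*$ and solves (7).

For the Corollary, the closed graph of $F$ gives a relatively open set $O\subset K$, with closure $\bar D\subset D_s$, and a $\delta>0$ such that $V'(x)y\le-\delta$ for $x\notin O$ and $y\in F(x)$. Every solution therefore spends an interval of time in $O$.

The stationary moments of order $p+1$ are bounded on $\bar D$. For a suitable $C$, the measure in $\mathcal M(x)$ thus gives mass at least $1/2$ to $\{|\varphi|<C\}$ for all $x\in\bar D$. If the assertion failed for each $c_0=1/k$, the limit measures of Appendix I would give this open set zero mass during that interval. This is a contradiction. $\square$

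## APPENDIX IV
## PROOF OF THEOREM 4

*Outline.* Put $d(t)=\log(g(t-1)/g(t))$. By (I.2) and (I.3), relation (8) will follow if $d(t)$ is close to $p\log\rho(x(t))$ for most of the fictitious time spent where $\rho>1$. The main task is to show that the dominant mode takes over within $O(\log M(t))$ steps. We do this by comparing two realizations of the entire algorithm.

*Step 1—Properties of the gain.* W.p.1, for large $t$, we have $|\varphi(t)|\le2M(t)$ and $M(t)\le CM(t-1)$. Hence

$$b(t)=\log\big(g^*(t-1)/g^*(t)\big)$$

is nonnegative and eventually bounded by a deterministic constant. The variable $\ell(t)=\log(g(t-1)/g^*(t))\ge0$ satisfies

$$\ell(t+1)=(1-\beta(t))\ell(t)+b(t+1),\qquad d(t)=\beta(t)\ell(t).\tag{IV.1}$$

Since $\beta$ is nonincreasing and $\sum\beta=\infty$, we have $\ell(t)\le C/\beta(t)$ eventually. Therefore $g$ is nonincreasing, $d$ is bounded, and

$$g^*(t)\le g(t)\le e^{C/\beta(t)}g^*(t).$$

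As $e^{C/\beta(t)}=o(\log\log t)$ and $M(t)\ge t^{\alpha/(2p)}$, it follows that $g(t)\le t^{-\alpha/2}$ eventually and that

$$g(t)M(t)^p\log M(t)\to0.\tag{IV.2}$$

In particular, $h(t)\to0$.

Let $R(t)=\sum_{s\le t}w(\varphi(s))$. Then $R(t)\ge t$ and $M(t)^p\le CR(t)$. Also $R(t)\le CR(t-1)$ eventually. Thus

$$g(t)\ge\frac1{CR(t)\log R(t)\log\log R(t)},$$

and comparison with an integral gives $\sum h=\infty$. The gain is admissible.

*Step 2—Dominant times.* Fix $x_0$ with $\rho=\rho(x_0)>1$, and fix $\varepsilon>0$. Put $A_0=A(x_0)$ and $B_0=B(x_0)$. Write $\varphi^+=P^+(x_0)\varphi$ and $\varphi^-=\varphi-\varphi^+$. Choose

$$1<\sigma_1<\sigma_2<\sigma_3<\sigma_4<\sigma_5<\rho<\sigma_6<\rho e^\varepsilon,\qquad\sigma_4>\rho e^{-\varepsilon},$$

with $\sigma_1$ larger than the moduli of the nondominant eigenvalues. There are norms on the two subspaces such that

$$\|A_0\varphi^-\|\le\sigma_1\|\varphi^-\|,\qquad\sigma_5\|\varphi^+\|\le\|A_0\varphi^+\|\le\sigma_6\|\varphi^+\|.$$

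Scale them so that $|\varphi|\le\|\varphi\|:=\max(\|\varphi^+\|,\|\varphi^-\|)$.

A small number $\eta$ will be chosen below; in Steps 2 and 3, the constants $C$ do not depend on it. Choose $\delta$ so that $A(x)$ and $B(x)$ are within $\eta$ of $A_0$ and $B_0$ when $|x-x_0|\le\delta$. Call a time $s$ *regular* if

$$|x(s)-x_0|\le\delta,\quad|\varphi(s)|\le2M(s),\quad g(s)M(s)^p\le\eta,\quad|e(s+1)|\le\eta M(s).$$

W.p.1, the last three conditions hold for all large $s$.

Put $\Lambda(s)=\max(M(s),\|\varphi^-(s)\|)$. At regular times, $M\le\Lambda\le CM$. If $s-1$ is regular and large, then

$$\|\varphi(s)-A_0\varphi(s-1)\|\le C\eta\Lambda(s-1).$$

For small $\eta$ this gives

$$\Lambda(s)\le\max\{\sigma_2\Lambda(s-1),\ \|\varphi^+(s)\|\}.\tag{IV.3}$$

Call $s$ *dominant* if $\|\varphi^+(s)\|\ge\Lambda(s)$. If $s-1$ is dominant and regular, then

$$\rho e^{-\varepsilon}\le\frac{\|\varphi^+(s)\|}{\|\varphi^+(s-1)\|}\le\rho e^\varepsilon,\tag{IV.4}$$

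with the ratio at least $\sigma_4$. By (IV.3), $s$ is then dominant too. On a stretch of regular times that are not dominant, (IV.3) gives instead

$$M(s)\le C\sigma_2^{\,s-j}M(j),\qquad j\le s.\tag{IV.5}$$

*Step 3—A dominant time occurs quickly.* Let $H=\lceil C_1\log M(t)\rceil$. Let $\mathcal E_t$ be the event that all times in $[t,t+H]$ are regular and none is dominant. We prove that, for suitable $\eta$ and $C_1$ and all large $t$,

$$P(\mathcal E_t\mid\mathcal F_t)\le t^{-2}.\tag{IV.6}$$

Take two independent copies $e^0,e^1$ of the noise. By B.1, there is a $D$ such that

$$|e^0|,|e^1|\le D,\qquad\|P^+(x_0)B_0(e^0-e^1)\|\ge1/D\tag{IV.7}$$

holds with some probability $p_0>0$. Let $J=\lceil C_2\log t\rceil$, with $C_2$ so large that $(1-p_0/2)^J\le t^{-2}$.

At the times $t+1+jk$, $0\le j<J$, generate the noise by drawing such a pair and selecting one member with a fair coin. The spacing $k$ is chosen below. Call the pair *usable* if (IV.7) holds. Condition on everything except the coins of the usable pairs.

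We claim that at most one assignment of these coins produces $\mathcal E_t$. This implies (IV.6), because

$$E\,2^{-\#\{\text{usable pairs}\}}=(1-p_0/2)^J.$$

Suppose that two assignments produce $\mathcal E_t$. Distinguish the second by a prime, and denote differences by $\Delta$. Put

$$m(s)=\min(M(s),M'(s)),\qquad U(s)=\max_{t<j\le s}\frac{|\Delta\varphi(j)|}{m(j)}.$$

The definition of $M$ gives $|\Delta\log M(s)|\le U(s)$. Then (11) and (12) give $|\Delta\log g(s)|\le(p+2)U(s)$.

If $U(s)<1$, the two values of $M(s)$ are comparable, and so are the two values of $g(s)$. Regularity and B.2 then give

$$|\Delta(gQ)(s)|\le C\eta\big(U(s)+|\Delta x(s-1)|\big).$$

If $U(s)\ge1$, the same bound holds because each update has size at most $C\eta$. Since $\Pi$ is nonexpansive,

$$|\Delta x(s)|\le(1+C\eta)|\Delta x(s-1)|+C\eta U(s).$$

Both realizations satisfy (IV.5), and therefore so does $m$. For small $\eta$,

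$$m(s)|\Delta x(s)|\le C\eta\sum_{t<j\le s}(s-j+1)\big((1+C\eta)\sigma_2\big)^{s-j}|\Delta\varphi(j)|\le C\eta Z(s),$$

where

$$Z(s)=\sum_{t<j\le s}\sigma_3^{\,s-j}\|\Delta\varphi(j)\|.$$

Now subtract the two equations (3). Let $\Delta A$ and $\Delta B$ act on the state and the noise of the realization with the smaller $M(s-1)$. This gives

$$\|\Delta\varphi(s)-A_0\Delta\varphi(s-1)-B_0\Delta e(s)\|\le C\eta\big(Z(s-1)+|\Delta e(s)|\big).\tag{IV.8}$$

Put $\Theta(s)=\|\Delta\varphi^+(s)\|$ and $C_3=\sigma_4/(\sigma_4-\sigma_3)$. Consider the conditions

$$\|\Delta\varphi^-\|\le\Theta,\qquad Z\le C_3\Theta,\qquad\Theta\ge D_1.\tag{IV.9}$$

Suppose that they hold at time $s-1$. Since $|\Delta e(s)|\le2D$, (IV.8) gives, for large $D_1\ge1$ and small $\eta$,

$$\Theta(s)\ge\sigma_4\Theta(s-1)\ge\|\Delta\varphi^-(s)\|.$$

Consequently,

$$Z(s)\le(\sigma_3C_3/\sigma_4+1)\Theta(s)=C_3\Theta(s).$$

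Thus (IV.9) persists once it holds.

At the first differing coin, $\Delta e$ satisfies (IV.7). For the linear motion $A_0^iB_0\Delta e$, we have

$$\Theta\ge\sigma_5^i/D,\qquad\|\Delta\varphi^-\|\le CD\sigma_1^i,\qquad Z\le\frac{\sigma_5}{\sigma_5-\sigma_3}\Theta+CD\sigma_3^i.$$

Since $\sigma_5/(\sigma_5-\sigma_3)<C_3$, we can fix $k$ so that this motion satisfies (IV.9) at $i=k-1$, with a margin that is uniform over (IV.7). By (IV.8), the true difference deviates from it by $O(\eta)$ during these $k$ steps. For small $\eta$, it too satisfies (IV.9) before the next coin is used.

It follows that $\Theta(t+H)\ge\sigma_4^{H-kJ}$. On the other hand, $t+H$ is dominant for neither realization, so

$$\Theta(t+H)\le\Lambda(t+H)+\Lambda'(t+H)\le C\sigma_2^HM(t).$$

As $kJ\le C\log M(t)$, these bounds contradict each other when $C_1$ is large. This proves the claim and (IV.6).

*Step 4—The gain becomes geometric.* By the Borel–Cantelli lemma, only finitely many $\mathcal E_t$ occur. Let $t$ be large, and suppose that $x(s)$ stays within $\delta$ of $x_0$ from time $t$ on, over the stretch considered.

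After at most $H$ steps, all times are dominant. Then (IV.4) holds, and $\log M(s)=\log\|\varphi^+(s)\|+O(1)$. After a further $O(\log M(t))$ steps, the second entry of (11) is the smaller one. From then on,

$$b(s)=p\log\rho+\varepsilon_s+Y(s)-Y(s-1),$$

where $|\varepsilon_s|\le2p\varepsilon$ and $Y$ is bounded.

We have $\beta(s+1)/\beta(s)=1+O(1/s)$. By (IV.1), the variable $\tilde d(s)=d(s)-p\log\rho-\beta(s)Y(s)$ therefore satisfies

$$\tilde d(s+1)=(1-\beta(s))\tilde d(s)+\beta(s)\varepsilon_{s+1}+O(\beta(s)^2).$$

Since $\beta(s)\to0$ and $\beta(s)\log s\to\infty$, we conclude that on this stretch

$$|d(s)-p\log\rho|\le3p\varepsilon\qquad\text{for }s\ge t+C\log M(t).\tag{IV.10}$$

By (IV.2), the initial $C\log M(t)$ steps occupy a fictitious time that tends to zero.

*Step 5—Conclusion.* For each rational $\varepsilon$, cover $\{\rho>1\}$ by countably many balls of radius $\delta/2$ as above. Choose $\delta$ so small that $\log\rho$ varies by at most $\varepsilon$ on each ball of radius $\delta$. The preceding conclusions hold simultaneously for all these balls, w.p.1.

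Fix such a realization and form a limit as in Appendix I. Let $I$ be an interval on which $x^D$ lies in one of the balls. Since $g(t-1)=e^{d(t)}g(t)$, relations (I.2), (I.3) and (IV.10) give

$$\int_I\nu_\tau(T_{x^D}\chi)\,d\tau=\int_I\rho(x^D)^p\,\nu_\tau(\chi)\,d\tau+O(\varepsilon|I|).$$

Differentiate with respect to the endpoint of $I$, and let $\varepsilon\to0$. This proves (8) for almost every $\tau$ with $\rho(x^D(\tau))>1$. Where $\rho\le1$, we already have $\mathcal M_0=\mathcal M$.

All limit paths thus solve (7) with $F_0$. The proofs of Theorems 1 and 3, applied to this one realization, give the corresponding assertions.

In case a), Appendix III gives $|\varphi(t)|=O(t^\epsilon)$ for every $\epsilon>0$. Hence $g^*=\gamma$ eventually, $b(t)=O(1/t)$, and $\ell(t)\to0$ by (IV.1). Case b) follows from (IV.4). $\square$

## APPENDIX V
## PROOF OF THEOREM 5

Write

$$C_x(z)=1+\sum_ix_iz^i=\prod_{j=1}^n(1-\lambda_jz).$$

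Let $\varphi$ contain the required lags of $e$, $\hat e$ and $\tilde e$. The nonzero eigenvalues of $A(x)$ are among the $\lambda_j$ and the $\mu\lambda_j$, so $\rho(x)=\max|\lambda_j|$. The transfer function from $e$ to $\hat e$ is $C_0/C_x$, which has no unstable cancellation. Hence B.1 and B.2 hold.

Put

$$W(x)=\tfrac12\sum_i i\,x_i^2,\qquad\mathcal P(s)=\frac{1-|s|^2}{|1-s|^2}.$$

The proof rests on the identity

$$\sum_i i\,x_i\operatorname{Re}\frac{\zeta^i}{C_x(\zeta)}=\operatorname{Re}\frac{\zeta C_x'(\zeta)}{C_x(\zeta)}=\frac12\Big(n-\sum_j\mathcal P(\lambda_j\zeta)\Big).\tag{V.1}$$

*Step 1—Outside $D_s$.* On the eigenvector of a dominant eigenvalue $\lambda$, the signals are proportional to

$$\hat e(t)=\lambda^t,\qquad\tilde e(t)=\lambda^t/C_x(\mu/\lambda).$$

Its contribution to (10) is a positive multiple of $\big(\operatorname{Re}[\zeta^i/C_x(\zeta)]\big)_i$, with $\zeta=\mu/\lambda$.

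We have $|\lambda_j\zeta|\le\mu<1$ for all $j$, so every $\mathcal P(\lambda_j\zeta)$ is positive. One of them equals $(1+\mu)/(1-\mu)$. By (V.1), $W'(x)y<0$ for all $y\in F_0(x)$ as soon as $\mu>(n-1)/(n+1)$. Multiple roots need no separate treatment.

*Step 2—Near the boundary, uniformly in $\mu$.* For $x\in D_s$, and with $z=e^{i\omega}$,

$$f_i(x)=\frac{Ee^2}{2\pi}\int_0^{2\pi}\Big|\frac{C_0(z)}{C_x(z)}\Big|^2\operatorname{Re}\frac{(\mu z)^i}{C_x(\mu z)}\,d\omega.\tag{V.2}$$

Let $\varpi$ be the probability on the unit circle with density proportional to $|C_0/C_x|^2$. The roots are closed under conjugation. By (V.1), therefore, $W'f<0$ if

$$\int\sum_j\frac{1-\mu^2|\lambda_j|^2}{|z-\mu\lambda_j|^2}\,d\varpi>n.\tag{V.3}$$

We show that there is a $\rho_0<1$ such that (V.3) holds whenever $\rho_0\le\rho(x)<1$ and $\mu$ is close enough to 1. In this step, $C$ depends only on $n$ and $C_0$.

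Fix $\delta<1/2$ and put $d_j=1-|\lambda_j|$. Let $Z_j$ be the set of points on the circle for which $\lambda_j$ is a nearest root. If $d_j<\delta$, let $I_j$ be the arc of length $d_j$ centered at $\lambda_j/|\lambda_j|$.

For $z\in Z_j$ and $z'\in I_j$, we have $|z'-\lambda_j|\le2d_j$, and $|z'-\lambda_k|\le4|z-\lambda_k|$ for every $k$. Hence

$$|C_x(z')|\le4^n\frac{d_j}{|z-\lambda_j|}\,|C_x(z)|.$$

On $Z_j$, the density of $\varpi$ is thus at most $Cd_j\varpi(I_j)/|z-\lambda_j|^2$. Integration gives $\varpi(Z_j)\le C\varpi(I_j)$.

If $d_j\ge\delta$, the unnormalized density on $Z_j$ is at most $C\delta^{-2n}$. Integration over the arc of a dominant root shows that, for $\rho(x)$ near 1,

$$\int|C_0/C_x|^2d\omega\ge\frac1{C(1-\rho(x))}.\tag{V.4}$$

So, for $\rho(x)\ge\rho_0(\delta)$, the sets $Z_j$ with $d_j<\delta$ carry at least half the mass. For one such $j$, we have $\varpi(I_j)\ge1/C$.

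On $I_j$ we have $|z-\mu\lambda_j|\le2(1-\mu|\lambda_j|)$. The left-hand side of (V.3) is therefore at least $1/[C(\delta+1-\mu)]$. This exceeds $n$ when $\delta$ and $1-\mu$ are small.

*Step 3—Inside $D_s$.* Let $V(x)=\frac12E\hat e^2$ be the stationary prediction error criterion. At $\mu=1$ we have $f=-\nabla V$.

The only stationary point of $V$ in $D_s$ is $x^0$. This is due to Åström and Söderström [16], and we recall the argument for the present case. Put $C_x^*(z)=z^nC_x(1/z)$, and define $C_0^*$ likewise. By (V.2), stationarity means

$$\oint z^{i-1}\,\frac{C_0(z)C_0^*(z)}{C_x(z)^2}\,\frac{dz}{C_x^*(z)}=0,\qquad i=1,\dots,n.$$

The middle factor is analytic in the closed disk, and all $n$ zeros of $C_x^*$ lie in the open disk. These $n$ equations force the remainder of the middle factor modulo $C_x^*$ to vanish. Thus $C_x^*$ divides $C_0^*$. Both are monic of degree $n$, so $x=x^0$.

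The Hessian of $V$ at $x^0$ is the covariance matrix of $n$ consecutive values of $e/C_0$. It is positive definite.

Let $\bar D=\{\rho\le\rho_0\}$, and define

$$\Omega=\{x\in D_s:V(x)\le\max_{\bar D}V+1\}.$$

By (V.4), $\Omega$ is compact. It contains $x^0$ in its interior and lies in the interior of $K$.

As $\mu\to1$, the function $f$ and its derivative converge to those of $-\nabla V$, uniformly on $\Omega$. Also $f(x^0)=0$ for every $\mu$, because the residual at $x^0$ is the innovation. For $\mu$ close to 1, it follows that $V'f<0$ on $\Omega\setminus\{x^0\}$. Hence $x^0$ is Lyapunov stable and attracts every solution that enters $\bar D$.

*Step 4—Conclusion.* Fix such a $\mu<1$. By Steps 1 and 2 and the closed graph of $F_0$, the quantity $W'(x)y$ is bounded above by a negative constant for $x\in K$, $\rho(x)\ge\rho_0$ and $y\in F_0(x)$. The normal cone of the ball $K$ consists of nonnegative multiples of $x$, so the projection cannot increase $W$.

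Every solution therefore enters $\bar D$, and $\{x^0\}$ is globally stable. Theorem 4 completes the proof. $\square$
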